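\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{Im}

\begin{document}

\begin{center}
\textbf{Estimating a Smooth Wigner Matrix from Its Unordered Eigenbasis}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Let $W\in\R^{n\times n}$ be a Wigner matrix whose entry law is centered, has unit variance, finite moments of all orders, and a density $e^{-V}$ with $V''$ bounded and continuous. A fixed power of $W$ is known to have asymptotically normal off-diagonal entries once a multiple of $W$ is removed. This work treats simultaneously all the matrices that share the eigenvectors of $W$. For every $B$ of Frobenius norm $n$ that commutes with $W$ and is orthogonal to $I$ and $W$, the joint empirical law of the entries of $W$ and $B$ is asymptotically a product measure. Its second factor depends only on the spectrum of $B$, and is normal when $\|B\|=o(n)$. As a consequence, if the entry law is not Gaussian, then $W$ can be estimated up to sign from its eigenvectors alone, given without their eigenvalues or their order. The optimal squared Frobenius error is $(2+o(1))n/(\II-1)$ in probability, where $\II$ is the Fisher information of the entry law. The proofs rest on rotating neighboring eigenvectors and on exchanging neighboring eigenvalues.
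\end{abstract}

\section{Introduction}

Let $W=(a_{ij})_{1\le i,j\le n}$ be a real symmetric Wigner matrix, $A=n^{-1/2}W$, and $\rho$ the semicircle density on $[-2,2]$. The entries of $f(A)$ were studied by Lytova and Pastur~\cite{LP} for Gaussian ensembles, and by Pizzo, Renfrew, and Soshnikov~\cite{PRS} under a fourth moment condition. For a polynomial $f$, theorem 2.3 in \cite{PRS} gives that $f(A)_{11}\to\int f\rho$ in probability, and that any finitely many of the variables $(\sqrt n f(A)_{ij})_{i<j}$ converge jointly to independent copies of
\begin{equation}\label{prs}
\beta_f\,a_{12}+\sigma_fZ,\qquad \beta_f=\int xf\rho,\qquad \sigma_f^2=\int f^2\rho-\Big(\int f\rho\Big)^2-\beta_f^2,
\end{equation}
with $Z$ standard normal and independent of $a_{12}$. Erd\H{o}s and Schr\"oder~\cite{ES} weakened the regularity required of $f$. Cipolloni, Erd\H{o}s, and Schr\"oder~\cite{CES2} reached mesoscopic scales, and Diaconu~\cite{Dia} considered the powers $A^p$ with $p=n^{o(1)}$. In all these works, $f$ is chosen before the matrix is drawn.

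The motivation in \cite{Dia} is that $A^p$ has the eigenvectors of $A$ while its entries look Gaussian, which suggests that the eigenvectors do not retain the law of $a_{12}$. Many of their statistics are indeed universal. This is known for finitely many coordinates (\cite{TV}, \cite{KY}, \cite{BY}, \cite{MY}), with quantitative versions due to Benigni and Lopatto~\cite{BL}, and for extreme coordinates (\cite{BBS}, \cite{Os}).

This paper reverses that reasoning. The matrices with the eigenvectors of $W$ form a space of dimension $n$, and $W$ is one of its elements. Is it essentially the only one whose entries reflect the original law? If so, how accurately can it be singled out? The eigenvectors must be given as an unordered set for the second question to be of interest. Once they are ordered, replacing the eigenvalues by semicircle quantiles recovers $W$ up to $n^{o(1)}$ in Frobenius norm, by rigidity \cite{EYY}. In contrast, the unordered eigenbasis of a GOE matrix says nothing about which eigenvalue belongs to which vector. Recovery from eigenspaces has been studied for weighted graphs by De Castro, Espinasse, and Rochet~\cite{DER} and by Segarra et al.~\cite{SMMR}, who use prescribed zeros or sparsity. Neither is available when the entries have a density.

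Both questions are answered below for smooth entry laws. Three tools are used.

$(i)$ The law of the eigenvector matrix is shown to be almost invariant, in operator norm, under rotations inside short spectral windows. This uses a variant of the transportation-information inequalities in \cite{GLWY}, and the universality theorem of Brailovskaya and van Handel~\cite{BvH}.

$(ii)$ After such a rotation, concentration of measure outweighs the size of the commutant. This is the mechanism in Milman's proof of Dvoretzky's theorem, and Jekel and Kunnawalkam Elayavalli~\cite{JKE} applied it to commutants of Haar unitaries.

$(iii)$ Exchanging two eigenvalues gives an exchangeable pair identity in the sense of Stein~\cite{St}. It takes the place of integration by parts in the van Trees inequality \cite{GL}.

\section{Main Results}

Throughout, $\mu$ is a fixed probability measure on $\R$ with moments of all orders and
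\begin{equation}\label{S}\tag{S}
\mu(dx)=e^{-V(x)}dx,\quad V\in C^2(\R),\quad \sup|V''|<\infty,\quad \int x\,d\mu=0,\quad\int x^2d\mu=1.
\end{equation}
After standardization, examples are the logistic law and the sum of any bounded random variable and an independent nondegenerate Gaussian. The Fisher information $\II=\int (V')^2d\mu$ is at least $1$, with equality only for $\mu=N(0,1)$. Fix $s>0$, and let $W=W^T$ have $(a_{ij})_{i<j}$ and $(a_{ii}/s)_{i}$ i.i.d.\ with law $\mu$. The convention in \cite{Dia} is $s=1$, and the GOE has $s=\sqrt2$.

Almost surely, $W$ has distinct eigenvalues $\lambda_1<\dots<\lambda_n$, with unit eigenvectors $u_1,\dots,u_n$. Let
\[
\CC=\{B:BW=WB\}=\mathrm{span}\{u_lu_l^T:1\le l\le n\},\qquad \CC_0=\{B\in\CC:\tr B=\tr (BW)=0\}.
\]
Knowing $\CC$ is the same as knowing the unordered eigenbasis $\{\pm u_1,\dots,\pm u_n\}$. Write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $d_2$ for the quadratic Wasserstein distance. For symmetric $B$, let $\nu_B$ be the law of $n^{-1}Z^TBZ'$, where $Z,Z'\in\R^n$ are independent standard Gaussian vectors. This law depends only on the spectrum of $B$.

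\begin{theorem}\label{th1}
Under \eqref{S}, as $n\to\infty$,
\[
\sup_{B\in\CC_0,\ \|B\|_F\le n}\ d_2\Big(\frac1{n^2}\sum_{1\le i,j\le n}\delta_{(a_{ij},B_{ij})},\ \mu\otimes\nu_B\Big)\to0\qquad\text{in probability.}
\]
\end{theorem}

When $\|B\|=o(n)$, the central limit theorem puts $\nu_B$ within $o(1)$ of $N(0,\|B\|_F^2/n^2)$. At the other extreme, $B=nu_lu_l^T$ gives the product of two independent standard normals. Thus \eqref{prs} persists for empirical laws, with the necessary correction at low rank, for all functions $f$ at once. These may oscillate from one eigenvalue to the next, and may be chosen after seeing $W$. No such statement can hold for a single entry, because one linear constraint on $B$ forces $B_{12}=0$.

\begin{corollary}
Let $\mu,\mu'$ satisfy \eqref{S}, with $\mu'$ equal neither to $\mu$ nor to its reflection, and let $s,s'>0$. The total variation distance between the laws of the two corresponding unordered eigenbases tends to $1$.
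\end{corollary}

Theorem 3 in \cite{Dia} states that bounded continuous functions of the whole eigenbasis have asymptotically the same expectations as for a Gaussian Wigner matrix, uniformly in the function. The corollary shows that this uniform statement fails, since the logistic law meets the hypotheses of both. No result from \cite{Dia} is used here. The next theorem measures how much the eigenbasis retains.

\begin{theorem}\label{th2}
Suppose \eqref{S} holds and $\mu\ne N(0,1)$.

$(a)$ There are measurable functions $\hat W=\hat W_n(\CC)$, depending on $\mu$ and $s$, such that
\[
\frac1n\min_{\pm}\|\hat W\pm W\|_F^2\to\frac{2}{\II-1}\qquad\text{in probability.}
\]
If $\mu$ is not symmetric, then the same holds for $\frac1n\|\hat W-W\|_F^2$.

$(b)$ For any measurable functions $\hat W=\hat W_n(\CC,\lambda_1,\dots,\lambda_n)$ and any $\epsilon>0$,
\[
\PP\Big(\frac1n\min_{\pm}\|\hat W\pm W\|_F^2<\frac{2}{\II-1}-\epsilon\Big)\to0.
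\]
\end{theorem}

Since $\|W\|_F^2\sim n^2$, a typical entry is recovered with an error of order $n^{-1/2}$. By part $(b)$, knowing also the list of eigenvalues, but not how they are matched with the eigenvectors, does not help to first order. For the logistic law, $\II=\pi^2/9$ and the constant is $18/(\pi^2-9)$. The estimator in $(a)$ is defined by nonconvex minimization, and no claim is made about its running time. The density is used in an essential way, so discrete laws are not covered.

Theorem~\ref{th1} is proved in section~\ref{entry}. Theorem~\ref{th2} and the corollary are proved in section~\ref{recon}. An inequality on products of orthogonal groups is left to the Appendix.

\section{Entry Laws}\label{entry}

The subject of this section is Theorem~\ref{th1}. For random quantities, $o(\cdot)$ and $O(\cdot)$ are meant in probability. The notation $X\prec x$ means $\PP(|X|>n^\epsilon x)\le n^{-D}$ for all $\epsilon,D>0$ and large $n$, uniformly in the indices involved. It is applied only to variables with polynomially bounded moments, so such bounds pass to expectations. Constants $C$ depend only on $\mu$ and $s$, unless a subscript says otherwise.

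Define $\gamma_l\in[-2,2]$ by $\int_{-2}^{\gamma_l}\rho=l/n$, and let $G=(A-E-\ii\eta)^{-1}$. Rigidity and the local law (\cite{EYY}, \cite{BK}) state that for $|E|\le3$ and $n^{-1+\epsilon}\le\eta\le1$,
\begin{equation}\label{ll}
n^{-1/2}\lambda_l-\gamma_l\prec n^{-2/3}\min(l,n+1-l)^{-1/3},\qquad G_{ii}\prec1,\qquad G_{ij}\prec(n\eta)^{-1/2}\quad(i\ne j).
\end{equation}

The density of $W$ is proportional to $\exp(-\frac14\tr W^2-\frac12\HH(W))$, where
\[
\HH(B)=\sum_{i\ne j}\big(V(B_{ij})-\tfrac12B_{ij}^2\big)+\sum_i\big(2V(B_{ii}/s)-\tfrac12B_{ii}^2\big).
\]
Let $Y(B)$ be the gradient of $\HH$ for the inner product $\tr(BB')$ on symmetric matrices. The map $B\mapsto Y(B)$ acts entrywise and is Lipschitz for $\|\cdot\|_F$. Put $Y=Y(W)$ and $\tilde Y=n^{-1/2}Y$. The diagonal entries of $Y$ are centered, and the others are $Y_{ij}=h(a_{ij})$, where $h(x)=V'(x)-x$. Integration by parts gives
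\begin{equation}\label{orth}
\int h\,d\mu=\int xh\,d\mu=0,\qquad \int h^2d\mu=\int h'\,d\mu=\II-1=:\kappa.
\end{equation}
If $\kappa>0$, then $\kappa^{-1/2}Y$ is itself a Wigner matrix, and if $\kappa=0$, then $Y$ is diagonal. Hence $\|A\|\le3$ and $\|\tilde Y\|\le2\sqrt\kappa+1$ outside an event of probability $O(n^{-D})$, for every $D$.

Let $\lambda=(\lambda_l)_l$, and let $U$ have columns $u_l$, with independent uniform signs. Set
\begin{equation}\label{lip}
\Phi(B)=\frac1{n^2}\sum_{i,j}e^{\ii B_{ij}},\qquad\text{so that}\qquad|\Phi(B)-\Phi(B')|\le\frac1n\|B-B'\|_F.
\end{equation}
Decompose $c\in\R^n$ as $c=\alpha n^{-1/2}\mathbf 1+\beta n^{-1}\lambda+c^\perp$, with $c^\perp$ orthogonal to $\mathbf 1$ and $\lambda$. With $\varphi$ the characteristic function of $\mu$, let
\[
\Phi(U,c)=\Phi(nU\diag(c)U^T),\qquad T(\lambda,c)=\varphi(\beta)\prod_l\big(1+(c^\perp_l)^2\big)^{-1/2}.
\]
It suffices to show that for each fixed $M\ge1$,
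\begin{equation}\label{goal}
\mathcal F(\lambda,U):=\sup_{\|c\|\le M}|\Phi(U,c)-T(\lambda,c)|=o(1).
\end{equation}
Indeed, apply \eqref{goal} to $t_1W+t_2B$ with $B\in\CC_0$. It says that the characteristic functions of the two measures in Theorem~\ref{th1} are close, uniformly in $B$ and locally uniformly in $(t_1,t_2)$. Their second moments differ by $o(1)$. The measures $\mu\otimes\nu_B$ have bounded fourth moments, so they lie in a $d_2$-compact set. Theorem~\ref{th1} then follows from L\'evy's continuity theorem along subsequences.

Fix $k\in\mathbb N$, which is sent to infinity after $n$. Split $\{1,\dots,n\}$ into $k$ consecutive blocks $J$, of sizes $n/k+O(1)$, and let $P_J=\sum_{l\in J}u_lu_l^T$. By \eqref{ll}, the eigenvalues of $A$ indexed by $J$ lie within $o(1)$ of an interval of $\rho$-mass $1/k$. Call its midpoint $E_J$ and its length $w_J$, and note $w_J\le Ck^{-2/3}$. Let $\GG=\prod_JSO(|J|)$ be the group of block diagonal rotations, with Haar probability measure $dg$. The proof of \eqref{goal} has three parts:
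\begin{itemize}
\item \ref{windows} bounds the compressions $P_J\tilde YP_J$;
\item \ref{rotations} replaces $U$ by $Ug$, with $g\in\GG$ uniform and independent of $U$;
\item \ref{haar} evaluates $\Phi(Ug,c)$ uniformly in $c$.
\end{itemize}

\subsection{Spectral Windows}\label{windows}

Although $Y$ is a function of $W$, their off-diagonal entries are uncorrelated by \eqref{orth}. This makes $Y$ small on short spectral windows.

\begin{lemma}\label{l1}
For each fixed $k$, $\max_J\|P_J\tilde YP_J\|\le Ck^{-1/2}$ with probability tending to $1$.
\end{lemma}

\begin{proof}
Fix $J$, and write $E=E_J$, $w=w_J$, $\theta=k^{-1/2}$. Since $\|(A-E)P_J\|\le w$ with high probability, it suffices to show that for a constant $C_0$ and both signs, with high probability,
\begin{equation}\label{quad}
\pm\tilde Y-\theta w^{-2}(A-E)^2\le C_0\theta I.
\end{equation}

Suppose first that $A,A'$ are independent normalized GOE matrices and $\tilde Y=\sqrt\kappa A'$. Let $Q=\theta(I+w^{-2}(A-E)^2)$. On the unit sphere, the increments of $v^TA'v$ are dominated by those of $2n^{-1/2}Z^Tv$. The Sudakov--Fernique inequality for processes with equal means \cite{Ch} therefore yields
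\[
\E[\lambda_{\max}(\pm\tilde Y-Q)\mid A]\le\E\Big[\sup_{v\in\R^n}\big(2\sqrt{\kappa/n}\,Z^Tv-v^TQv\big)\,\Big|\,A\Big]=\frac\kappa n\tr Q^{-1}.
\]
Now $\rho(x)\le\rho(E)+C|x-E|^{1/2}$, and $w\rho(E)\le2/k$ by concavity. Hence
\[
\frac1n\tr Q^{-1}\to\frac1\theta\int\frac{w^2\rho(x)\,dx}{w^2+(x-E)^2}\le\frac C\theta\big(w\rho(E)+w^{3/2}\big)\le C\theta.
\]
Gaussian concentration gives \eqref{quad} in this model with $C_0-1$ in place of $C_0$, for $C_0$ large enough.

To return to the original model, use a linearization as in \cite{HT}:
\[
X_t=\begin{pmatrix}tI\mp\tilde Y&A-E\\A-E&-\theta^{-1}w^2I\end{pmatrix},\qquad t\ge C_0\theta.
\]
The Schur complement of the lower right block is $tI$ minus the left side of \eqref{quad}. In the Gaussian model it is at least $\theta I$, so $\|X_t^{-1}\|\le K$ with high probability, where $K$ is independent of $n$ and $t$.

The spectrum universality theorem in \cite{BvH} reads as follows. Let $X$ be self-adjoint of size $N$, and the sum of a deterministic matrix and of independent centered ones with norms at most $R$. Let $X^G$ be Gaussian with the same mean and covariance. With probability at least $1-Ne^{-\tau}$, the Hausdorff distance between their spectra is at most a universal constant times
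\[
\sigma_*\tau^{1/2}+R^{1/3}\sigma^{2/3}\tau^{2/3}+R\tau,\qquad \sigma^2=\|\E(X-\E X)^2\|,\quad\sigma_*^2=\sup_{\|v\|=\|v'\|=1}\mathrm{Var}(v^*Xv').
\]
Delete the diagonals of $A$ and $\tilde Y$, multiply each pair $(a_{ij},Y_{ij})$ by the indicator of $|a_{ij}|\le n^{1/4}$, and recenter. This changes $X_t$ by $o(1)$ in norm, and leaves $R=O(n^{-1/4})$, $\sigma=O(1)$, $\sigma_*=O(n^{-1/2})$. By \eqref{orth}, the covariance matrix of a truncated pair tends to $\diag(1,\kappa)$. Thus $X^G$ can be coupled to within $o(1)$ in norm with the Gaussian model above.

Taking $\tau=2\log n$ gives $\|X_t^{-1}\|\le2K$ with high probability, for each fixed $t$. A grid of mesh $1/(4K)$ then shows that $X_t$ is invertible for all $C_0\theta\le t\le2\sqrt\kappa+1$. So the left side of \eqref{quad} has no eigenvalue in this range. It has none above the range either, because $\|\tilde Y\|\le2\sqrt\kappa+1$.
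\end{proof}

\subsection{Local Rotations}\label{rotations}

The next comparison is made in operator norm. This is what allows all $B\in\CC$ to be handled together, whatever their rank.

\begin{lemma}\label{l2}
Let $F(\lambda,U)$ be bounded and measurable, with $|F(\lambda,U)-F(\lambda,U')|\le\|U-U'\|$. Then, uniformly in $F$,
\[
\Big|\E F(\lambda,U)-\E\int_\GG F(\lambda,Ug)\,dg\Big|\le Ck^{-1/6}+o(1).
\]
\end{lemma}

\begin{proof}
Let $\Lambda=\diag(\lambda)$, and condition on $\lambda$ and on the coset $U\GG=U_0\GG$. By Weyl's integration formula, $U=U_0g$, where $g$ has a density proportional to $\exp(-\frac12\HH(U_0g\Lambda g^TU_0^T))$. The derivative of its logarithm along $ge^{tX}$ at $t=0$ is $-\frac12\tr(U^TYU[X,\Lambda])$. Since $X$ ranges over block diagonal antisymmetric matrices, the gradient has operator norm
\[
\frac12\max_J\|P_J[Y,W]P_J\|\le n\max_J\|P_J\tilde YP_J\|\,\|(A-E_J)P_J\|.
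\]
By Lemma~\ref{l1} and the bounds on $\|A\|$ and $\|\tilde Y\|$, the expectation of this is at most $n(Ck^{-7/6}+o(1))$. Apply Lemma~\ref{l8} in the Appendix, whose constant here is at most $5k/n$ for large $n$, and average over the conditioning.
\end{proof}

\subsection{Haar Blocks}\label{haar}

Consider a product of special orthogonal groups, each of size at least $N\ge3$. A complex function on it that is $b$-Lipschitz for $\|\cdot\|_F$ deviates from its Haar mean by more than $\delta$ with probability at most
\begin{equation}\label{conc}
4\exp(-c_0N\delta^2/b^2),
\end{equation}
where $c_0>0$ is universal (see chapter 5 in \cite{Me}). A direct union bound over $c$ fails, because $b$ is of order one when $c$ has a large coordinate. The small coordinates are therefore averaged out first.

\begin{lemma}\label{l3}
For fixed $k,M$, and uniformly in the orthogonal matrix $U$,
\[
\int_\GG\ \sup_{\|c\|\le M}\Big|\Phi(Ug,c)-\int_\GG\Phi(Ug',c)\,dg'\Big|\,dg\to0.
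\]
\end{lemma}

\begin{proof}
By \eqref{lip}, $\Phi$ is $1$-Lipschitz in $c$. Rounding toward zero costs $n^{-1/2}$, so it can be assumed that $c\in n^{-1}\mathbb Z^n$. This leaves $e^{O(n\log n)}$ vectors. Let $K(c)=\{l:|c_l|>n^{-1/3}\}$, a set with at most $M^2n^{2/3}$ elements. Let $\GG_c\subset\GG$ be the subgroup fixing the coordinate vectors indexed by $K(c)$. Its factors have size at least $n/(2k)$ for large $n$. Put
\[
\Psi(g,c)=\int_{\GG_c}\Phi(Ugg',c)\,dg'.
\]
The integrand is $2n^{-1/3}$-Lipschitz in $g'\in\GG_c$. When $g$ is uniform on $\GG$, so is $gg'$, and $\Psi(gg',c)=\Psi(g,c)$. Thus \eqref{conc} bounds the probability of $|\Phi(Ug,c)-\Psi(g,c)|>\delta$ by $4\exp(-c_0\delta^2n^{5/3}/(8k))$. This survives a union bound over $c$.

The group $\GG_c$ contains signed permutations realizing any rearrangement of the small coordinates within a block. So $\Psi(\cdot,c)$ is determined by the positions and values of the large coordinates, together with the multiplicity in each block of each of the at most $2n^{2/3}+1$ small values. There are only $e^{O(n^{2/3}\log n)}$ such functions. Each is $2M$-Lipschitz on $\GG$ and has the same mean as $\Phi(Ug,c)$. A second use of \eqref{conc}, with exponent of order $n$, concludes the proof.
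\end{proof}

\begin{lemma}\label{l4}
For fixed $k,M$,
\[
\sup_{\|c\|\le M}\Big|\int_\GG\Phi(Ug,c)\,dg-T(\lambda,c)\Big|\le C_Mk^{-2/3}+o(1).
\]
\end{lemma}

\begin{proof}
Write $c=\bar c+c^\circ$, where $\bar c$ equals a constant $n^{-1/2}b_J$ on each block $J$, and $c^\circ$ sums to zero on each block. The vector $(b_J)$ ranges over a bounded subset of $\R^k$. Let $f$ be the step function equal to $b_J$ on the interval attached to $J$.

\textit{Step 1: the block means.} The part $\bar c$ contributes $\bar B=\sqrt n\sum_Jb_JP_J$, which does not depend on $g$. For a polynomial $q$, apply \eqref{prs} to the entries $(1,2)$ and $(3,4)$. By permutation invariance, $\Phi(\sqrt n\,q(A))\to\varphi(\beta_q)e^{-\sigma_q^2/2}$ in $L^2$. Moreover, $n^{-2}\|\bar B-\sqrt n\,q(A)\|_F^2\to\int(f-q)^2\rho$. Polynomial approximation and \eqref{lip} give
\begin{equation}\label{coarse}
\Phi(\bar B)=\varphi(\beta_f)e^{-\sigma_f^2/2}+o(1),
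\end{equation}
uniformly in $(b_J)$ by equicontinuity. Approximating $P_J$ in the same way, and using $q(A)_{11}\to\int q\rho$, shows that $(P_J)_{ii}=1/k+o(1)$ for all but $o(n)$ indices $i$. Since $\|P_J\|_F^2\le n$, also $(P_J)_{ij}=o(1)$ for all but $o(n^2)$ pairs.

\textit{Step 2: the centered part.} The contribution of $c^\circ$ to the entry $(i,j)$ is a sum of independent terms, one for each block. The term of $J$ is $n\,x^TODO^Tx'$, where $O$ is uniform on $SO(|J|)$, $D=\diag(c^\circ_l)_{l\in J}$, and $x,x'$ are the restrictions to $J$ of rows $i,j$ of $U$. Let
\[
\psi(x,x')=\E_O\exp(\ii n\,x^TODO^Tx'),
\]
which depends on $(x,x')$ only through their Gram matrix. Traceless symmetric matrices form an absolutely irreducible representation of $SO(|J|)$, of dimension at least $|J|^2/4$. Schur orthogonality gives
\[
|\psi(x,x')-\psi(z,z')|\le\frac{2n}{|J|}\|D\|_F\,\|xx'^T-zz'^T\|_F\le3kM\,\|xx'^T-zz'^T\|_F.
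\]
So $\psi$ is an equicontinuous function of the Gram matrix near $k^{-1}I_2$. By step 1, the Gram matrix is $k^{-1}I_2+o(1)$ for all but $o(n^2)$ pairs $(i,j)$. The same is true of $n^{-1/2}(Z,Z')$ for independent standard Gaussian $Z,Z'\in\R^J$, whose law is rotation invariant. For these pairs $(i,j)$, it follows that
\[
\psi(x,x')=\E e^{\ii Z^TDZ'}+o(1)=\prod_{l\in J}\big(1+(c_l^\circ)^2\big)^{-1/2}+o(1).
\]
Together with \eqref{coarse}, this yields, uniformly in $c$,
\begin{equation}\label{mean}
\int_\GG\Phi(Ug,c)\,dg=\varphi(\beta_f)e^{-\sigma_f^2/2}\prod_l\big(1+(c_l^\circ)^2\big)^{-1/2}+o(1).
\end{equation}

\textit{Step 3: comparison with $T$.} The vectors $n^{-1/2}\mathbf 1$ and $n^{-1}\lambda$ are asymptotically orthonormal, and $|n^{-1}\lambda^Tc^\circ|\le M\max_Jw_J+o(1)$. Hence
\[
|\beta-\beta_f|\le CMk^{-2/3}+o(1),\qquad\|c^\perp\|^2-\|c^\circ\|^2=\sigma_f^2+\beta_f^2-\beta^2+o(1).
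\]
Furthermore, $\max_l|c_l^\perp-c_l^\circ|=O(n^{-1/2})$, and the derivative of $\log(1+x^2)-x^2$ is at most $x^2$ in absolute value. Therefore
\[
\sum_l\log\frac{1+(c_l^\perp)^2}{1+(c_l^\circ)^2}=\|c^\perp\|^2-\|c^\circ\|^2+o(1).
\]
Substituting the last two displays in \eqref{mean} proves the lemma.
\end{proof}

The function $\mathcal F$ in \eqref{goal} is bounded by $2$, and by \eqref{lip} it is $2M$-Lipschitz in $U$ for the operator norm. Lemmas~\ref{l2}, \ref{l3}, and \ref{l4} give $\limsup_n\E\mathcal F(\lambda,U)\le C_Mk^{-1/6}$. Letting $k\to\infty$ proves \eqref{goal}, and with it Theorem~\ref{th1}.

\section{Reconstruction}\label{recon}

Let $\Pi$ and $\Pi_0$ be the orthogonal projections onto $\CC$ and $\CC_0$, and let $y_l=u_l^TYu_l$, so that $\Pi Y=\sum_ly_lu_lu_l^T$. The estimator in Theorem~\ref{th2} is an approximate solution of $\Pi Y(B)=0$, and its error turns out to be $-\kappa^{-1}\Pi Y$ to first order. The argument is divided as follows:
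\begin{itemize}
\item \ref{linear} linearizes $\Pi Y(B)$ around $W$;
\item \ref{overlaps} gives preliminary bounds on $(y_l)$;
\item \ref{swaps} computes $\|\Pi Y\|_F$ and proves part $(b)$;
\item \ref{estimator} proves the corollary and part $(a)$.
\end{itemize}

\subsection{Linearization}\label{linear}

Nothing is known in advance about the spectrum of the estimation error. This is why Theorem~\ref{th1} is needed with no restriction on $\|B\|$.

\begin{lemma}\label{l5}
For any $\delta_n\to0$, uniformly in $D\in\CC_0$ with $\|D\|_F\le\delta_nn$,
\[
\|\Pi\big(Y(W+D)-Y\big)-\kappa D\|_F=o(\|D\|_F).
\]
\end{lemma}

\begin{proof}
Apply Theorem~\ref{th1} to $nD/\|D\|_F$. Convergence in $d_2$ controls the averages of continuous functions with quadratic growth. It also implies that any $o(n^2)$ entries of $D$ carry only $o(\|D\|_F^2)$ of its squared norm, uniformly in $D\in\CC_0$.

The entries of $Y(W+D)-Y$ are $K_{ij}D_{ij}$, with $|K_{ij}|\le C$ and $K_{ij}=\int_0^1h'(a_{ij}+tD_{ij})\,dt$ for $i\ne j$. Since $h'$ is continuous and $\|D\|_F=o(n)$, outside $o(n^2)$ positions $K_{ij}=h'(a_{ij})+o(1)$. It remains to show that, uniformly in $B\in\CC$,
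\[
\sum_{i,j}(h'(a_{ij})-\kappa)B_{ij}D_{ij}=o(\|B\|_F\|D\|_F).
\]
For $B\in\CC_0$, use Theorem~\ref{th1} with the function $(h'(x)-\kappa)z^2$, which has mean zero by \eqref{orth}, and polarize. For $B=W$, use the function $(h'(x)-\kappa)xz$, which has mean zero because $\nu_D$ is centered. For $B=I$, use that the diagonal of $D$ has norm $o(\|D\|_F)$. These cases suffice because $I$ and $W$ are asymptotically orthogonal.
\end{proof}

\subsection{Diagonal Overlaps}\label{overlaps}

The first bound below has the form of eigenstate thermalization \cite{CES1}, but the observable $Y$ depends on $W$. It follows from \eqref{orth} by a Lindeberg-type expansion.

\begin{lemma}\label{l6}
Let $L=\lfloor n^{1/10}\rfloor$. Then
\[
y_l\prec1,\qquad\frac1n\sum_{l=0}^{n-L}\E\Big|\frac1L\sum_{m=l+1}^{l+L}y_m\Big|\prec n^{-1/40}.
\]
\end{lemma}

\begin{proof}
By the resolvent identity, the bounds on $G$ in \eqref{ll} persist, uniformly, when boundedly many entries of $W$ are multiplied by factors in $[0,1]$. Let $\Theta$ be a product of boundedly many entries of $G$ and $\overline G$, and let $e_1,\dots,e_q$ be unordered pairs of indices. Suppose that, among the pairs occurring exactly once in this list, $q_1$ are off-diagonal and $q_0$ are diagonal.

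Consider $\E[Y_{e_1}\cdots Y_{e_q}\Theta]$. For an off-diagonal $e$ occurring once, \eqref{orth} allows subtracting from $\Theta$ its first-order Taylor polynomial in $a_e$ at $0$. For a diagonal $e$ occurring once, its value at $a_e=0$ can be subtracted. Doing so successively leaves an integral of a mixed derivative of $\Theta$ of order $2q_1+q_0$. Each derivative produces a factor $n^{-1/2}$ and further resolvent entries, so
\begin{equation}\label{taylor}
\E[Y_{e_1}\cdots Y_{e_q}\Theta]\prec n^{-q_1-q_0/2}.
\end{equation}
At most $(q-q_1-q_0)/2$ distinct pairs are repeated, so there are $O(n^{q+q_1})$ such lists. Their total contribution is $\prec n^q$.

Expanding the powers of the nonnegative variable $\tr(\im G\,Y\im G\,Y)$ and using Markov's inequality now shows it is $\prec n^2$. This variable is at least $y_l^2/(4\eta^2)$ when $|n^{-1/2}\lambda_l-E|\le\eta$. Take $\eta=n^{-1+\epsilon}$ and a grid of values of $E$. Then $y_l\prec n^\epsilon$ for every $\epsilon>0$, which is the first claim.

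Next take $\eta=n^{-19/20}$, and expand $\E|\tr GY|^2$ over $e_1=\{i,j\}$ and $e_2=\{i',j'\}$. The terms with $e_1=e_2$ contribute $\prec n^2/(n\eta)$. By \eqref{taylor}, those with $e_1\ne e_2$ and fewer than four distinct indices contribute $\prec n^{3/2}$. When all four indices are distinct, each of them occurs exactly three times in every monomial of $\partial_{e_1}^2\partial_{e_2}^2(G_{ij}\overline G_{i'j'})$. Such a monomial has at least two off-diagonal factors, which improves \eqref{taylor} by $1/(n\eta)$. Thus
\begin{equation}\label{trgy}
\E|\tr GY|\prec n(n\eta)^{-1/2}.
\end{equation}
Convolving the indicator of an interval with the Poisson kernel of width $\eta$ changes it by at most $\min(1,\eta/x)$ at distance $x$ from the endpoints. By rigidity and $y_m\prec1$,
\[
\sum_{m=l+1}^{l+L}y_m-\frac1\pi\int_{\gamma_l}^{\gamma_{l+L}}\im\tr(GY)\,dE\prec n\eta.
\]
The intervals $[\gamma_l,\gamma_{l+L}]$ have total length at most $4L$. By \eqref{trgy}, the average in the statement is therefore $\prec n\eta/L+(n\eta)^{-1/2}$, as required.
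\end{proof}

\subsection{Eigenvalue Swaps}\label{swaps}

Given the eigenbasis, the density of the eigenvalues contains a Vandermonde factor, which obstructs the usual integration by parts. Exchanging two eigenvalues leaves this factor unchanged, and gives the following substitute.

\begin{lemma}\label{l7}
Let $\hat W$ be as in Theorem~\ref{th2}$(b)$, and $z_l=\lambda_l-u_l^T\hat Wu_l$. Let $\phi$ be bounded, with two bounded derivatives. In each of the cases
\[
(i)\ \ \xi_l=y_l,\ \ \xi_l'=\kappa,\qquad\qquad(ii)\ \ \xi_l=\phi(z_l),\ \ \xi'_l=\phi'(z_l),
\]
the average $S=\frac1n\sum_l(\xi_l'-\frac12y_l\xi_l)$ tends to $0$ in probability.
\end{lemma}

\begin{proof}
Fix $L\le r<2L$ and $1\le l\le n-r$. Let $m=l+r$, $d=\lambda_m-\lambda_l$, and $\bar d_l=\sqrt n(\gamma_m-\gamma_l)$. The square root behavior of $\rho$ at $\pm2$ and \eqref{ll} give
\begin{equation}\label{gap}
C^{-1}Ln^{-1/2}\le\bar d_l\le Cn^{-1/10},\qquad d/\bar d_l-1\prec L^{-2/3}.
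\end{equation}
Consider $W^*=W+d(u_lu_l^T-u_mu_m^T)$. The map $W\mapsto W^*$ exchanges two columns of $U$. It is therefore an involution that preserves Lebesgue measure, the spectrum, $\CC$, and $\hat W$. It multiplies the density of $W$ by $e^{-\Delta}$, where
\[
\Delta=\tfrac12\big(\HH(W^*)-\HH(W)\big),\qquad\big|\Delta-\tfrac d2(y_l-y_m)\big|\le Cd^2.
\]
The density multiplied by $2/(1+e^\Delta)=1-\tanh(\Delta/2)$ is invariant under the involution. So for any integrable $F$,
\begin{equation}\label{balance}
\E\big[(F(W^*)-F(W))(1-\tanh(\Delta/2))\big]=0.
\end{equation}

Take $F=\chi\xi_m$, where $\chi=\tanh S$. The $m$th eigenvector of $W^*$ is $u_l$, with eigenvalue $\lambda_l+d$. Consequently,
\[
\xi_m(W^*)=\xi_l+d(\xi_l'+\varepsilon),\qquad|\varepsilon|\le C_\phi,\qquad\E|\varepsilon|\to0\ \text{ uniformly in }l,r.
\]
In case $(ii)$, this is Taylor's formula. In case $(i)$, it follows from Lemma~\ref{l5} and the Lipschitz property of $Y(\cdot)$. Indeed, $W^*-W$ is traceless and has inner product $-d^2$ with $W$, so it is within $O(d^2/n)$ of $\CC_0$.

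Label the terms of $S$ by eigenvectors. Passing from $W$ to $W^*$ moves the vectors $y$ and $z$ by at most $Cd$ in Euclidean norm. With Lemma~\ref{l6}, this gives $\chi(W^*)-\chi(W)\prec n^{-1/2}\bar d_l$. Expand \eqref{balance} using these facts, \eqref{gap}, and $\xi_l,y_l\prec1$, and divide by $\bar d_l$. Uniformly in $l$ and $r$,
\begin{equation}\label{pair}
\frac{\E[\chi\xi_l]-\E[\chi\xi_m]}{\bar d_l}+\E\Big[\chi\Big(\xi_l'-\frac14(\xi_l-\xi_m)(y_l-y_m)\Big)\Big]\to0.
\end{equation}

Average \eqref{pair} over $l$ and $r$. For fixed $r$, the sequence $\omega_l=1/\bar d_l$, extended by zero, is unimodal. Hence $\sum_l|\omega_l-\omega_{l-r}|\le2r\max_l\omega_l\le C\sqrt n$. Summation by parts shows that the first term averages to $\prec n^{-1/2}$. In the second term, the indices within $2L$ of either end contribute $\prec L/n$. The products $\xi_ly_m$ and $\xi_my_l$ contribute $\prec n^{-1/40}$, by summing first over $r$ and using Lemma~\ref{l6}. What remains is $\E[S\tanh S]\to0$, which proves the claim.
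\end{proof}

Case $(i)$ states that
\begin{equation}\label{ynorm}
\frac1n\|\Pi Y\|_F^2=\frac1n\sum_ly_l^2\to2\kappa\qquad\text{in probability.}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th2}$(b)$]
Let $R=\frac1n\sum_lz_l^2$, which is at most $\frac1n\|\hat W-W\|_F^2$. For fixed $t>0$, the function $\phi(x)=t\tanh(x/t)$ satisfies $|\phi(x)|\le|x|$ and $\phi'(x)\ge1-x^2/t^2$. Case $(ii)$, the Cauchy--Schwarz inequality, and \eqref{ynorm} yield
\[
1-\frac R{t^2}\le\frac12\sqrt{(2\kappa+o(1))R}+o(1).
\]
For $t$ large in terms of $\epsilon$ and $\kappa$, this forces $\PP(R<2/\kappa-\epsilon)\to0$. The same argument applies to $-\hat W$.
\end{proof}

\subsection{The Estimator}\label{estimator}

Let $\mathcal S=\{B\in\CC:\tr B=0,\ \|B\|_F=n\}$ and $\mathcal S'=\{B\in\mathcal S:\|B\|\le3\sqrt n\}$. Both are compact sets determined by $\CC$, and the minimizers below are chosen measurably. Let $W_0\in\mathcal S$ be the rescaled traceless part of $W$. Since $\tr W=O(\sqrt n)$ and $\|W\|_F^2=n^2+O(n)$, it satisfies $\|W_0-W\|_F=O(1)$. In particular, $W_0\in\mathcal S'$ with high probability.

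Write $\mathcal L(B)=n^{-2}\sum_{i,j}\delta_{B_{ij}}$, and for $|\beta|\le1$, let $\mu_\beta$ be the law of $\beta a_{12}+\sqrt{1-\beta^2}\,Z$. Any $B\in\mathcal S'$ equals $\beta(B)W_0+B'$, where $\beta(B)=n^{-2}\tr(BW_0)$, $B'\in\CC_0$, and $\|B'\|=O(\sqrt n)$. Theorem~\ref{th1} gives
\begin{equation}\label{mix}
\sup_{B\in\mathcal S'}d_2\big(\mathcal L(B),\mu_{\beta(B)}\big)=o(1).
\end{equation}
Note that $(\mu_\beta)_{\beta'}=\mu_{\beta\beta'}$. Iterating this identity shows that
\begin{equation}\label{fixed}
\mu_\beta=\mu\ \text{ for some }|\beta|<1\quad\Longrightarrow\quad\mu=N(0,1).
\end{equation}

\begin{proof}[Proof of the corollary]
Suppose that both $\mu'=\mu_\beta$ and $\mu=\mu'_{\beta'}$. The hypothesis forces $|\beta|<1$, and $\mu=\mu_{\beta\beta'}$. By \eqref{fixed}, $\mu=\mu'=N(0,1)$, a contradiction. After possibly exchanging the two laws, $\mu'$ is thus outside the compact set $\{\mu_\beta:|\beta|\le1\}$. The statistic $\min_{B\in\mathcal S'}d_2(\mathcal L(B),\mu')$ is a function of $\CC$. By \eqref{mix}, it stays away from $0$ when the entry law is $\mu$. It tends to $0$ when the entry law is $\mu'$, as $B=W_0$ shows.
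\end{proof}

\begin{proof}[Proof of Theorem~\ref{th2}$(a)$]
Let $B_0$ minimize $d_2(\mathcal L(B),\mu)$ over $\mathcal S'$. Since $W_0$ is a competitor, the minimum is $o(1)$. By \eqref{mix}, \eqref{fixed}, and continuity of $\beta\mapsto\mu_\beta$, it follows that $|\beta(B_0)|\to1$. If $\mu$ is not symmetric, then $\mu_{-1}\ne\mu$, and so $\beta(B_0)\to1$. Choose deterministic $\delta_n\to0$ with $\delta_n\sqrt n\to\infty$, such that $\min_\pm\|B_0\pm W_0\|_F\le\delta_nn/2$ with high probability. Define
\[
\hat W\in\operatorname*{arg\,min}\big\{\|\Pi Y(B)\|_F:\ B\in\mathcal S,\ \|B-B_0\|_F\le\delta_nn\big\}.
\]
This is a function of $\CC$. If $\mu$ is symmetric, then $Y(\cdot)$ is odd, so $(B_0,\hat W)$ can be replaced by $(-B_0,-\hat W)$ in the analysis. In all cases it can therefore be assumed that $\|B_0-W_0\|_F\le\delta_nn/2$.

For admissible $B$, the difference $D=B-W_0$ is traceless, with $\|D\|_F\le2\delta_nn$ and $\tr(DW_0)=-\frac12\|D\|_F^2$. Its distance to $\CC_0$ is thus $\|D\|_F^2/(2n)\le\delta_n\|D\|_F$. Lemma~\ref{l5} and the Lipschitz property of $Y(\cdot)$ give, uniformly in such $B$,
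\begin{equation}\label{expansion}
\|\Pi Y(B)-\Pi Y-\kappa D\|_F=o(\|D\|_F)+O(1).
\end{equation}
By independence and \eqref{orth}, $\tr Y=O(\sqrt n)$ and $\tr(YW)=O(n)$. Hence $\|\Pi Y-\Pi_0Y\|_F=O(1)$, while $\|\Pi Y\|_F=O(\sqrt n)$ by \eqref{ynorm}. Rescale $W_0-\kappa^{-1}\Pi_0Y$ to have norm $n$. The result is admissible with high probability, and its difference $D$ is within $O(1)$ of $-\kappa^{-1}\Pi Y$. By \eqref{expansion}, the minimum defining $\hat W$ is $o(\sqrt n)$.

Now use \eqref{expansion} at $B=\hat W$. It gives first $\|\hat W-W_0\|_F=O(\sqrt n)$, and then
\[
\|\hat W-W+\kappa^{-1}\Pi Y\|_F=o(\sqrt n).
\]
By \eqref{ynorm}, $\frac1n\|\hat W-W\|_F^2\to2/\kappa=2/(\II-1)$.
\end{proof}

\section*{Appendix}

The inequality used in Lemma~\ref{l2} is proved here. Let $\GG=\prod_JSO(|J|)$, with $|J|\ge N\ge3$ for all $J$, and give it the metric induced by $\|\cdot\|_F$. By left translation, tangent vectors are identified with elements of the Lie algebra $\mathfrak g$ of block diagonal antisymmetric matrices.

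\begin{lemma}\label{l8}
Let $\pi=p(g)\,dg$ be a probability measure on $\GG$, with $p$ positive and $C^1$. If $|F(g)-F(g')|\le\|g-g'\|$ for all $g,g'$, then
\[
\Big|\int F\,d\pi-\int F\,dg\Big|\le\frac4{N-2}\int\|\nabla\log p\|\,d\pi,
\]
where both norms are operator norms.
\end{lemma}

\begin{proof}
After convolution, $F$ can be assumed smooth. The partial isometry in the polar decomposition of an element of $\mathfrak g$ also belongs to $\mathfrak g$. Differentiating $F$ in that direction gives $\|\nabla F\|_1\le1$, where $\|\cdot\|_1$ is the trace norm.

Let $Q_t$ be the semigroup generated by the Laplace--Beltrami operator, and $(g_t)$ the associated diffusion started at $g$. The Ricci tensor is parallel, and acts on block $J$ as the scalar $(|J|-2)/4$. The Weitzenb\"ock and Feynman--Kac formulas (see chapter 7 in \cite{Hsu}) give
\[
\nabla Q_tF(g)=e^{-t\,\mathrm{Ric}}\,\E\big[\tau_t^{-1}\nabla F(g_t)\big],
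\]
where $\tau_t$ is parallel transport along the path. On left-invariant fields, the Levi-Civita connection is $\nabla_XX'=\frac12[X,X']$. So $\tau_t$ is conjugation by an element of $\GG$, and preserves the trace norm of every block. Hence $\|\nabla Q_tF\|_1\le e^{-(N-2)t/4}$. Finally, integration by parts gives
\[
\int F\,d\pi-\int F\,dg=\int_0^\infty\!\!\int\langle\nabla Q_tF,\nabla\log p\rangle\,d\pi\,dt,
\]
and the claim follows from the duality between the trace and operator norms.
\end{proof}

\end{document}
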